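# Marginal likelihood, but not cross-validation, tunes kernel regression on adaptively collected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process regression when each input may depend on past observations and the hyperparameters are refitted after every observation. The target is an arbitrary bounded function, and the noise is sub-Gaussian with unknown constant variance. We prove that maximizing the marginal likelihood predicts each new observation as well as the best fixed hyperparameters in hindsight, up to polylogarithmic factors. This holds in finite time, for every sampling rule, with the noise variance, amplitude, length scales and Matérn smoothness tuned together. We then show that leave-one-out, interleaved $V$-fold and generalized cross-validation, as well as Mallows' $C_p$, have no such property. Under a simple sampling rule their cumulative error is linear in the horizon, while that of the marginal likelihood is polylogarithmic. As applications, we obtain near-minimax prediction of functions of unknown smoothness and a regret bound for contextual bandits.

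## 1. Introduction

Bayesian optimization, active learning and model-based reinforcement learning fit a Gaussian process to past observations and use it to choose the next input. The hyperparameters are rarely known. They are usually refitted as data arrive, by marginal likelihood or by cross-validation (Rasmussen and Williams, 2006).

The classical theory of both criteria assumes that the inputs do not depend on the noise, which is false in these applications. Frequentist analyses of sequential methods work around this. Some pay for the worst hyperparameters in a prescribed range (Bull, 2011; Wang and de Freitas, 2014). Others override or replace the fitting criterion (Berkenkamp et al., 2019; Ziomek et al., 2024). A basic question has thus remained open: *on adaptively collected data, do the standard criteria select hyperparameters that predict well?* There are two obstacles. The inputs carry information about the noise, which a criterion may mistake for signal. Also, the next input can be placed exactly where the currently selected model is wrong.

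Theorem 2.1 answers the question positively for the marginal likelihood, and Corollary 2.1 derives adaptive rates. Theorem 3.1 answers it negatively for cross-validation. Section 4 applies the positive result to contextual bandits, and Section 5 compares our results with earlier work. Section 6 shows that neither of our two structural assumptions can simply be dropped. Proofs are in the appendix.

## 2. Marginal likelihood tuning with a predictable design

Fix a horizon $T\ge2$ and a filtration $(\mathcal H_t)$. At time $t$, an $\mathcal H_{t-1}$-measurable input $x_t\in\mathcal X$ yields the $\mathcal H_t$-measurable observation
$$y_t=f(x_t)+\xi_t,$$
where $f$ is any fixed measurable function with $|f|\le b$. For some unknown $\sigma>0$ and $\kappa\ge1$, we assume
$$\mathbb E[\xi_t^2\mid\mathcal H_{t-1}]=\sigma^2,\qquad \mathbb E[e^{u\xi_t}\mid\mathcal H_{t-1}]\le e^{u^2\kappa^2\sigma^2/2}\quad\text{for all }u\in\mathbb R. \tag{1}$$

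The hyperparameter $\theta=(\ln v,\vartheta)$ ranges over a compact box $\Theta\subset\mathbb R^p$ with longest side $D$. It specifies a noise variance $v\in[v_-,v_+]$ and a kernel $k_\vartheta$. We assume $\sigma^2\in[v_-,v_+]$.

Let $Y_t=(y_s)_{s\le t}$ and $F_t=(f(x_s))_{s\le t}$. Let $K_t(\vartheta)$ be the Gram matrix of $x_1,\dots,x_t$, and $\Sigma_t(\theta)=vI+K_t(\vartheta)$. Maximizing the marginal likelihood means minimizing
$$L_t(\theta)=Y_t^\top\Sigma_t(\theta)^{-1}Y_t+\ln\det\Sigma_t(\theta).$$
Allowing an optimization error $\Delta\ge0$, we consider any sequence with
$$L_{t-1}(\hat\theta_t)\le\min_{\theta\in\Theta}L_{t-1}(\theta)+\Delta. \tag{2}$$

With $\mathbf k_t=(k_\vartheta(x_s,x_t))_{s<t}$, the predictive mean and variance of $y_t$ are
$$m_t(\theta)=\mathbf k_t^\top\Sigma_{t-1}^{-1}Y_{t-1},\qquad w_t(\theta)=v+k_\vartheta(x_t,x_t)-\mathbf k_t^\top\Sigma_{t-1}^{-1}\mathbf k_t .$$
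We measure the error of both by
$$\ell_t(\theta)=\min\Big\{1,\ \frac{(m_t(\theta)-f(x_t))^2}{\sigma^2}+\Big(\frac{w_t(\theta)}{\sigma^2}-1\Big)^2\Big\}.$$

We use two benchmarks, both optimized in hindsight on the realized inputs:
$$\mathcal K_n=\inf_{\theta\in\Theta}\sum_{t\le n}\mathrm{KL}\big(\mathcal N(f(x_t),\sigma^2)\,\big\|\,\mathcal N(m_t(\theta),w_t(\theta))\big),\qquad R_n=\inf_\vartheta R_n(\vartheta),$$
where
$$R_n(\vartheta)=\min_{g}\Big\{\sum_{t\le n}\frac{(f(x_t)-g(x_t))^2}{\sigma^2}+\|g\|_\vartheta^2\Big\}+\ln\det\big(I+\sigma^{-2}K_n(\vartheta)\big)$$
and $\|\cdot\|_\vartheta$ is the norm of the reproducing kernel Hilbert space (RKHS) of $k_\vartheta$. The first benchmark is the predictive loss of the best fixed hyperparameters. The second is the best trade-off between approximation error, norm and information gain. Both are non-decreasing in $n$, and the minimum over $g$ equals $F_n^\top(\sigma^2I+K_n)^{-1}F_n$.

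**Definition 2.1 (Regular family).** The family is *$r$-regular* if the following holds for every $\theta\in\Theta$, every $t\le T$ and all inputs $x_1,\dots,x_t$. The map $\Sigma_t$ extends holomorphically to $\{\theta'\in\mathbb C^p:\|\theta'-\theta\|_\infty<r\}$, and on this set
$$\big\|\Sigma_t(\theta)^{-1/2}\big(\Sigma_t(\theta')-\Sigma_t(\theta)\big)\Sigma_t(\theta)^{-1/2}\big\|\le\tfrac12 .$$

**Lemma 2.1 (Standard families are regular).**

1. For arbitrary kernels $k_j$, the family $k_\vartheta=\sum_j e^{\vartheta_j}k_j$ is $\frac13$-regular.
2. On $\mathcal X\subset\mathbb R^d$, let $k_\vartheta(x,x')=\int e^{i\omega^\top(x-x')}\Phi_\vartheta(\omega)\,d\omega$, where $\Phi_\vartheta$ has total mass $a\le a_+$. With $q=\sum_jl_j^2\omega_j^2$, let $\Phi_\vartheta$ be proportional to $e^{-q/2}$ (squared exponential) or to $(1+q)^{-\nu-d/2}$ (Matérn, $0<\nu_-\le\nu\le\nu_+$). In the coordinates $\ln v,\ln a,\ln l_j,\nu$, the family is $r$-regular with $r=c/\ln(e+Ta_+/v_-)$, where $c>0$ depends only on $d,\nu_-,\nu_+$.

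**Theorem 2.1 (Oracle inequality for the marginal likelihood).** Assume (1) and let the family be $r$-regular. For $\delta\in(0,1)$ and a suitable absolute constant $C$, set
$$S=1+\frac Dr,\qquad \Lambda=\ln\frac{8TS\kappa(1+b/\sigma)\sigma^2}{v_-\delta},\qquad \Pi=\kappa^4(CS\Lambda)^p\Lambda^2 .$$
With probability at least $1-\delta$, for every sequence satisfying (2) and every $n\le T$,
$$\sum_{t=1}^n\ell_t(\hat\theta_t)\le\Pi\,\big(\min\{\mathcal K_n,R_n\}+\Delta+\Lambda\big).$$

See Appendix A for the proof.

**Remark 2.1.** For the families of Lemma 2.1, let the variances and length scales range between $T^{-c}$ and $T^{c}$ for a constant $c$. For fixed $p$, the factor $\Pi$ is then polylogarithmic in $T/\delta$. The procedure does not use $\sigma,\kappa,b$ or $\delta$, and $f$ need not belong to any of the RKHSs.

**Remark 2.2.** The slack $\Delta$ also covers maximum a posteriori estimates, for priors whose log-density varies by at most $\Delta/2$.

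**Remark 2.3.** If $\bar m_t$ is $m_t(\hat\theta_t)$ clipped to $[-b,b]$, then $(\bar m_t-f(x_t))^2\le\max\{\sigma^2,4b^2\}\,\ell_t(\hat\theta_t)$.

**Corollary 2.1 (Unknown smoothness).** Let $\mathcal X=[0,1]^d$ and $\Delta=0$, and use the squared exponential family with $v,a,l_j\in[T^{-2},T^2]$. Let $f$ lie in a Hölder ball of any order $\alpha>0$. For large $T$ and every predictable design, with probability at least $1-\delta$,
$$\sum_{t\le T}(\bar m_t-f(x_t))^2\le T^{\frac d{2\alpha+d}}\,\mathrm{polylog}(T/\delta).$$
The hidden constants depend only on $d,\sigma,\kappa$ and the ball.

The exponent cannot be improved by any method, even for independent uniform inputs (Stone, 1982).

## 3. Cross-validation

Let $H_t=K_t\Sigma_t^{-1}$ be the smoothing matrix and $\mathrm{RSS}_t=\|(I-H_t)Y_t\|^2$. We consider four criteria:

- leave-one-out cross-validation, the sum of the squared held-out residuals of the posterior mean;
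- $V$-fold cross-validation for a fixed $V\ge2$, with folds given by the time index modulo $V$;
- generalized cross-validation, $\mathrm{RSS}_t/(1-\operatorname{tr}H_t/t)^2$;
- Mallows' criterion with the true variance, $\mathrm{RSS}_t+2\sigma^2\operatorname{tr}H_t$.

For the three criteria that do not involve $V$, we set $V=2$.

**Theorem 3.1 (Inconsistency of cross-validation).** There are $c>0$ and $T_0$, depending only on $V$, such that the following holds for $T\ge T_0$. Suppose that for some $\theta^\circ=(\ln v^\circ,\vartheta^\circ)\in\Theta$, some $T$ points of $\mathcal X$ have a Gram matrix $\succeq T^2v^\circ I$. Let $f=0$ and let the noise be independent standard Gaussian. Then there is a predictable design, which does not depend on the learner, such that
$$\mathbb E\sum_{t\le T}\min\big\{1,(m_t(\hat\theta_t)-f(x_t))^2\big\}\ge cT$$
whenever $\hat\theta_t$ is computed from the first $t-1$ observations by minimizing one of the four criteria.

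The design measures each of many points until its sample mean is significantly non-zero or a fixed budget runs out. It then revisits a random subset of these points. The proof is in Appendix C. It uses the law of the iterated logarithm, and the resulting constant $c$ is very small.

**Remark 3.1.** The hypothesis holds for every kernel of infinite rank, once the range of the amplitude is wide enough. It also holds for the family of Corollary 2.1: take points spaced by $1/T$, with $l_j=v^\circ=T^{-2}$ and $a=T^2$. For that family and $f=0$, the choice $a=T^{-2}$ gives $R_T\le1/T$. On the same data, the marginal likelihood thus has polylogarithmic cumulative error and cross-validation has linear error.

## 4. Application to contextual bandits

At time $t$, the learner sees a context $c_t$, which may depend on the past, and picks an arm $a_t\in\{1,\dots,A\}$. It observes $f(c_t,a_t)+\xi_t$, with noise satisfying (1). Its regret is
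$$\mathfrak R_T=\sum_{t\le T}\big[\max_af(c_t,a)-f(c_t,a_t)\big].$$

We use one independent Gaussian process per arm, with shared hyperparameters fitted by (2). Let $\bar m_t(a)$ be the clipped predictions and let $\hat a$ maximize them. Following Abe and Long (1999) and Foster and Rakhlin (2020), we play each $a\ne\hat a$ with probability
$$\pi_t(a)=\frac1{A+\gamma(\bar m_t(\hat a)-\bar m_t(a))},$$
and we play $\hat a$ otherwise.

**Theorem 4.1 (Regret with fitted hyperparameters).** For an $r$-regular family, any $\gamma>0$, and $\Pi,\Lambda$ evaluated at $\delta=1/T$,
$$\mathbb E\,\mathfrak R_T\le\frac{2AT}\gamma+\frac\gamma4\max\{\sigma^2,4b^2\}\Big(1+\Pi\,(\mathbb E R_T+\Delta+\Lambda)\Big).$$
In particular, fix $A$ and let each $f(\cdot,a)$ be as in Corollary 2.1. With the family of that corollary, $\Delta=0$ and $\gamma=T^{\alpha/(2\alpha+d)}$, the expected regret is at most $T^{\frac{\alpha+d}{2\alpha+d}}\,\mathrm{polylog}(T)$.

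**Remark 4.1.** This exponent is optimal without a margin condition (Hu et al., 2022). Only the exploration parameter $\gamma$ uses the smoothness.

## 5. Discussion and related works

**Non-adaptive designs.** Li (1986) proved the asymptotic optimality of Mallows' criterion and of generalized cross-validation for ridge regression. Wahba (1985) compared the latter favourably with the marginal likelihood. Rates for the marginal likelihood were obtained by Szabó et al. (2013) and Rousseau and Szabó (2017), among others. Our two theorems show that adaptive sampling can reverse Wahba's comparison, to the point of making cross-validation inconsistent.

**Adaptive designs.** Durand et al. (2018) give confidence bounds under a data-dependent regularization, for a fixed kernel and a known bound on the RKHS norm. The closest work on likelihood fitting is Wang (2026), who proves convergence of GP-UCB with sequentially estimated covariance parameters. As we understand it, that analysis is asymptotic and treats the target as a draw from the model. We know of no earlier finite-time oracle inequality for the fitted predictor with a fixed target and an arbitrary predictable design.

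Our guarantee concerns the queried points. It gives no confidence band elsewhere, and hence no regret bound for GP-UCB. Bull (2011) showed that a fitted model can overlook an unexplored peak.

**Selection and averaging.** Bounds of the form $R_n(\vartheta)$ are known for a fixed Gaussian process (Seeger et al., 2008). Averaging over hyperparameters costs only an additive term (see Huggins and Tenenbaum, 2015), so our contribution is not a new rate. It is that the selection rule used in practice attains the rate, up to logarithms.

For general models this fails. Predicting with the most likely model can be exponentially worse than averaging (Poland and Hutter, 2005), and accuracy on past inputs need not transfer to the next one (Foster et al., 2024).

**Techniques.** We use the sequential factorization of the likelihood (Dawid, 1984), and exponential moment bounds in the manner of Barron and Cover (1991) and Grünwald and Mehta (2020). Lemma A.2 is a shifted form of the method of mixtures (Abbasi-Yadkori et al., 2011), as extended to kernels by Chowdhury and Gopalan (2017) and Durand et al. (2018). Lemma A.3 is an eluder-type argument (Russo and Van Roy, 2013) with the uncertainty weights of He et al. (2022).

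The main new step shows that prediction errors, viewed as functions of the hyperparameters, lie close to a space of polylogarithmic dimension that does not depend on the data. It uses holomorphic extension and Taylor truncation, as in the study of parametric differential equations (Cohen et al., 2011). The design in Theorem 3.1 exploits the optional stopping effect discussed by Robbins (1952).

## 6. Illustrative examples

### 6.1 A small metric entropy cannot replace regularity

Let $f=0$, $v=1$ and $J=\lfloor T/2\rfloor$, with standard Gaussian noise. The inputs are $j$ and $j'$ for $j\le J$. The family consists of the zero kernel, indexed by $0$, and the kernels $\psi_j(x)\psi_j(x')$. Here $\psi_j(j)=1$, $\psi_j(j')=T^2$, and $\psi_j$ vanishes elsewhere. This family has entropy $O(\ln T)$, and $R_T=0$.

Query each $j$ once, and then repeatedly query $j'$ for the currently selected $j$. Write $y_x$ for the observation at $x$. Before $j'$ is queried, $L(j)-L(0)=\ln2-y_j^2/2$. After one such query, $L(j)-L(0)\ge4\ln T-y_j^2-y_{j'}^2$.

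With probability tending to one, the first quantity is negative for at least $J/5$ indices and the second is positive for all indices. For $\lfloor J/5\rfloor$ rounds, the selected model then predicts $T^2y_j/2$ at the next input, with $|y_j|>1$. The cumulative error is linear in $T$.

### 6.2 The noise variance cannot vary freely

This example uses the mechanism identified by Grünwald and van Ommen (2017). Take $f=0$ and the kernel $a\,\mathbf 1\{x=x'\ne0\}$. Query $j,j,0,0$ for $j=1,2,\dots$, with standard Gaussian noise at $j$ and no noise at $0$. After $n$ such blocks,
$$\frac Ln=\frac{A_n}{v+2a}+\ln(v+2a)+\frac{B_n}v+3\ln v,\qquad A_n,B_n\to1\ \text{ almost surely}.$$
The fitted $(v,a)$ tends to $(\frac13,\frac13)$. In the limit, the second observation at $j$ is predicted by half of the first. The error is again linear, although it vanishes as $a\to0$.

## 7. Conclusion

Refitting by marginal likelihood satisfies an oracle inequality under every adaptive sampling rule (Theorem 2.1), whereas the usual cross-validation criteria can be inconsistent (Theorem 3.1). The power of the logarithm in our bound grows with the number of hyperparameters, and we do not know its optimal value. Local maximizers whose likelihood is far from the best are not covered. Both questions matter for heavily parametrized kernels.

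## Appendix A. Oracle inequality for the marginal likelihood

Dividing the observations by $\sigma$ and the covariances by $\sigma^2$, we assume $\sigma=1$. Then $\Lambda\ge2$, and each of $T,S,1/v_-,1/\delta$ is at most $e^\Lambda/8$. In this appendix, $C$ and $c$ denote absolute constants.

Let $P_t=\Sigma_t^{-1}$, $\rho_t=1/w_t$, $e_t=f(x_t)-m_t$ and $\tilde Y_t=(y_1,\dots,y_{t-1},f(x_t))$. Block inversion gives
$$\rho_t=(P_t)_{tt},\qquad \rho_te_t=(P_t\tilde Y_t)_t,\qquad \rho_te_t^2=\tilde Y_t^\top P_t\tilde Y_t-Y_{t-1}^\top P_{t-1}Y_{t-1}, \tag{3}$$
as well as
$$Z_t(\theta):=L_t(\theta)-\sum_{s\le t}\xi_s^2=\sum_{s\le t}z_s,\qquad z_s=\rho_s(e_s+\xi_s)^2-\ln\rho_s-\xi_s^2 .$$
For fixed $\theta$, the variables $\rho_t$ and $e_t$ are $\mathcal H_{t-1}$-measurable, and $\rho_t\le\|P_t\|\le e^\Lambda$. The conditional mean of $z_t$ is
$$\mu_t=\rho_te_t^2+\rho_t-1-\ln\rho_t,$$
which is twice the divergence appearing in $\mathcal K_n$. Finally, set
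$$G_t=(\rho_te_t,\ \rho_t-1)\in\mathbb R^2,\qquad h_t=\min\{1,|G_t|^2\}.$$
We have $e_t^2+(w_t-1)^2=|G_t|^2/\rho_t^2$, and $\rho_t\ge\frac12$ whenever $|G_t|\le\frac12$. Hence
$$\ell_t\le4h_t. \tag{4}$$

**Lemma A.1 (One-step moments).** Let $\eta=c/(\kappa^4\Lambda)$ with $c$ small enough. Conditionally on $\mathcal H_{t-1}$, and dropping the index $t$:

1. $\mathbb E e^{-\eta z}\le e^{-\eta h/36}$.
2. If $\mu\le1$, then $\mathbb Ee^{\eta z}\le e^{2\eta\mu}$.
3. If $\mu>1$, then $z\le\mu(4+3\xi^2)$.

*Proof.* Since $\ln\rho\le2(\sqrt\rho-1)$, we have $\mu\ge\rho e^2+(\sqrt\rho-1)^2$. Thus $|G|\le(1+\sqrt\rho)\sqrt\mu\le2\sqrt\mu+\mu$, and $h\le9\min\{\mu,1\}$. Also $z-\mu=2\rho e\xi+(\rho-1)(\xi^2-1)$, so the Cauchy–Schwarz inequality gives
$$|z-\mu|\le(2\sqrt\mu+\mu)(1+\xi^2).$$
This proves item 3, and shows that $\|z\|_{L^4}\le C\kappa^2(\sqrt\mu+\mu)$. Below we use the standard bound $\mathbb Ee^{u\xi^2}\le(1-2u\kappa^2)^{-1/2}$ for $0\le u<1/(2\kappa^2)$.

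If $\mu\le1$, then $|z|\le4(1+\xi^2)$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\eta z}\le1+\eta\mu+\tfrac{\eta^2}2\|z\|_{L^4}^2\big(\mathbb Ee^{2\eta|z|}\big)^{1/2}\le1+\eta\mu+C\eta^2\kappa^4\mu,$$
which proves item 2.

For item 1, let $U=\Lambda+\xi^2$, so that $z\ge-U$. Put $\mu_0=2(\Lambda+1)$ and $\mu'=\min\{\mu,\mu_0\}$. If $\mu\le\mu_0$, let $z'=z$. Otherwise let $z'=\lambda z-(1-\lambda)U$ with $\lambda=\mu_0/\mu$. In both cases,
$$-U\le z'\le z,\qquad \mathbb Ez'\ge\mu'/2,\qquad \|z'\|_{L^4}^2\le C\kappa^4\mu_0\mu'.$$
For small $c$ we have $\mathbb Ee^{2\eta U}\le4$. Therefore
$$\mathbb Ee^{-\eta z}\le\mathbb Ee^{-\eta z'}\le1-\tfrac{\eta\mu'}2+\tfrac{\eta^2}2\mathbb E[z'^2e^{\eta U}]\le1-\tfrac{\eta\mu'}2+C\eta^2\kappa^4\mu_0\mu'\le1-\tfrac{\eta\mu'}4 .$$
We conclude with $\mu'\ge h/9$. ∎

**Lemma A.2 (Likelihood of a fixed kernel).** Fix $\vartheta$ and $x>0$. With probability at least $1-e^{-x}$, for all $t$,
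$$Z_t(0,\vartheta)\le(1+\kappa)R_t(\vartheta)+2\kappa x .$$

*Proof.* Let $\zeta=(\xi_s/\kappa)_{s\le t}$ and
$$M_t=\int\exp\big(\langle F_t-u,\zeta\rangle-\tfrac12\|F_t-u\|^2\big)\,\mathcal N(0,K_t)(du),\qquad M_0=1.$$
The matrix $K_t$ is $\mathcal H_{t-1}$-measurable, and the first $t-1$ coordinates of $\mathcal N(0,K_t)$ have law $\mathcal N(0,K_{t-1})$. By (1) and Tonelli's theorem, $M_t$ is a non-negative supermartingale.

Here $P_t=(I+K_t)^{-1}\preceq I$, and Gaussian integration gives
$$2\ln M_t=\|\zeta\|^2-(F_t-\zeta)^\top P_t(F_t-\zeta)-\ln\det(I+K_t)\ge2\zeta^\top P_tF_t-R_t(\vartheta).$$
By Ville's inequality, $\sup_tM_t\le e^x$ with probability at least $1-e^{-x}$. Expanding $Y_t=F_t+\kappa\zeta$ gives $Z_t(0,\vartheta)\le R_t(\vartheta)+2\kappa\zeta^\top P_tF_t$, and the claim follows. ∎

**Lemma A.3 (From past errors to the next error).** Let $a_t,\phi_t\in\mathbb R^N$ for $t\le n\le T$, with $\|a_t\|\le\bar a$ and $\|\phi_t\|\le1$. Let $B\ge1$, and suppose that $\sum_{s<t}\min\{1,\langle a_s,\phi_t\rangle^2\}\le B$ for every $t$. Then
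$$\sum_{t\le n}\min\{1,\langle a_t,\phi_t\rangle^2\}\le4BN\ln(1+T\bar a^2).$$

*Proof.* Starting from $V_1=I$, define
$$q_t=a_t^\top V_t^{-1}a_t,\qquad\omega_t=\min\{1,1/(2Bq_t)\},\qquad V_{t+1}=V_t+\omega_ta_ta_t^\top .$$
Fix $t$ and let $u=\phi_t^\top V_t\phi_t$. For $s<t$ we have $V_s\preceq V_t$, so $\omega_s\langle a_s,\phi_t\rangle^2\le\omega_sq_su\le u/(2B)$. Together with $\omega_s\le1$, this gives
$$\omega_s\langle a_s,\phi_t\rangle^2\le\max\{1,u/(2B)\}\min\{1,\langle a_s,\phi_t\rangle^2\}.$$
Summing over $s<t$ yields $u\le1+\max\{B,u/2\}$, hence $u\le2B$. Since $\omega_tq_t\le\frac12$,
$$\min\{1,\langle a_t,\phi_t\rangle^2\}\le\min\{1,2Bq_t\}=2B\omega_tq_t\le4B\ln(1+\omega_tq_t).$$
The logarithms sum to $\ln\det V_{n+1}\le N\ln(1+T\bar a^2)$. ∎

### Proof of Theorem 2.1

**The good event.** Let $\varepsilon=e^{-4\Lambda}$ and $x=6p\Lambda$. Take an $\varepsilon r$-net of $\Theta$ for $\|\cdot\|_\infty$, with at most $(S/\varepsilon)^p\le e^{5p\Lambda}$ points.

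With probability at least $1-\delta/3-\delta/4$, we have $\sum_{t\le T}\xi_t^2\le3T/\delta$ and $\max_{t\le T}\xi_t^2\le2\kappa^2\Lambda$. The vectors $Y_t,\tilde Y_t,F_t$ then have norm at most $e^\Lambda$.

Apply Ville's inequality to the supermartingales given by items 1 and 2 of Lemma A.1, restricting the second to rounds with $\mu_s\le1$. Use item 3 for the other rounds, and apply Lemma A.2. The union bound over the net costs at most $3e^{-p\Lambda}\le3\delta/8$. So with probability at least $1-\delta$, the norm bounds hold and, for all net points $\theta=(\ln v,\vartheta)$ and all $t\le T$,
$$\begin{aligned}
\textstyle\sum_{s\le t}h_s(\theta)&\le36\,\big(Z_t(\theta)+x/\eta\big),\\
Z_t(\theta)&\le8\kappa^2\Lambda\textstyle\sum_{s\le t}\mu_s(\theta)+x/\eta,\\
Z_t(0,\vartheta)&\le(1+\kappa)R_t(\vartheta)+2\kappa x .
\end{aligned} \tag{5}$$
The rest of the proof is deterministic on this event.

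**Leaving the net.** Let $\theta,\theta'\in\Theta$ with $\|\theta'-\theta\|_\infty\le\varepsilon r$. Apply the Schwarz lemma to the matrix in Definition 2.1 along $u\mapsto\theta+u(\theta'-\theta)/\varepsilon$, $|u|<1$. It gives
$$(1-\tfrac\varepsilon2)\Sigma_t(\theta)\preceq\Sigma_t(\theta')\preceq(1+\tfrac\varepsilon2)\Sigma_t(\theta).$$
From $\theta$ to $\theta'$, the matrix $P_t$ therefore changes by at most $\varepsilon e^\Lambda$ in norm. Likewise $\ln\det\Sigma_t$ changes by at most $T\varepsilon$, and $\ln\rho_t$ by at most $2\varepsilon$.

By (3), each of $Z_t$, $\sum_{s\le t}h_s$ and $\sum_{s\le t}\mu_s$ changes by at most $3T\varepsilon e^{3\Lambda}\le1$. The same holds for $R_t(\vartheta)$, on comparing $(0,\vartheta)$ with $(0,\vartheta')$.

The last two lines of (5) now bound $\min_\theta Z_{t-1}(\theta)$ in terms of either benchmark. By (2), $Z_{t-1}(\hat\theta_t)$ exceeds this minimum by at most $\Delta$. The first line of (5) and the monotonicity of the benchmarks then give, for all $t\le n$,
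$$\sum_{s<t}h_s(\hat\theta_t)\le B:=C\kappa^4p\Lambda\big(\min\{\mathcal K_n,R_n\}+\Delta+\Lambda\big). \tag{6}$$
Thus $\hat\theta_t$ would have predicted the past well. It remains to control its error at time $t$.

**A low-dimensional representation.** Partition $\Theta$ into at most $S^p$ boxes with sides at most $r$. Fix one box, with centre $\theta^\circ$, and fix one of the two coordinates of $G_s$, which we call $g_s$.

By regularity, $\Sigma_s$ is invertible on the complex polydisc of radius $r$ around $\theta^\circ$, with $\|P_s\|\le2e^\Lambda$ there. By (3), $g_s$ is holomorphic on this polydisc and bounded by $M=2e^{2\Lambda}$.

For $\theta$ in the box, let $u=(\theta-\theta^\circ)/r$, so that $\|u\|_\infty\le\frac12$. Expand $g_s(\theta)=\sum_\beta c_{s,\beta}u^\beta$ over multi-indices $\beta$. Cauchy's estimate gives $|c_{s,\beta}|\le M$. Applied to $\lambda\mapsto g_s(\theta^\circ+\lambda ru)$ on $|\lambda|<2$, it also bounds the homogeneous part of degree $j$ by $M2^{-j}$.

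Truncating at degree $\lceil6\Lambda\rceil$ thus leaves an error of at most $1/T$ and keeps $N\le(7\Lambda)^p$ monomials. Set $\phi(\theta)=N^{-1/2}(u^\beta)_\beta$ and $a_s=N^{1/2}(\operatorname{Re}c_{s,\beta})_\beta$. Throughout the box,
$$|g_s(\theta)-\langle a_s,\phi(\theta)\rangle|\le1/T,\qquad\|\phi(\theta)\|\le1,\qquad\|a_s\|\le NM .$$
The map $\phi$ does not depend on $s$.

**Final bound.** Consider the times $t\le n$ at which $\hat\theta_t$ lies in the box. By (6) and the inequality $\min\{1,(y+y')^2\}\le2\min\{1,y^2\}+2y'^2$, Lemma A.3 applies to this subsequence with $\phi_t=\phi(\hat\theta_t)$ and bound $3B$. Using the same inequality again, the sum of $\min\{1,g_t(\hat\theta_t)^2\}$ over these times is at most
$$24BN\ln(1+TN^2M^2)+1\le CB(7\Lambda)^pp\Lambda .$$
Sum over the two coordinates and the boxes, apply (4), and absorb $p^2$ into $C^p$. ∎

## Appendix B. Regular families and rates

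**Proof of Lemma 2.1.** For a positive semi-definite matrix $K$, write $\|u\|_K^2=u^*Ku$. We must show that
$$|u^*(\Sigma_t(\theta')-\Sigma_t(\theta))u'|\le\tfrac12\|u\|_{\Sigma_t(\theta)}\|u'\|_{\Sigma_t(\theta)}\qquad\text{for all }u,u'\in\mathbb C^t .$$

In item 1, $\Sigma_t$ is a sum of positive semi-definite matrices, each with a weight $e^{\theta_j}$. Each weight changes by a relative amount of at most $e^{1/3}-1\le\frac12$, and the Cauchy–Schwarz inequality concludes.

For item 2, constants may depend on $d,\nu_-,\nu_+$. Take $W=q$ and $\beta=\frac14$ for the squared exponential kernel. Take $W=\ln(1+q)$ and $\beta=\nu_-/2$ for the Matérn kernel. In both cases, $\int e^{\beta W}\Phi_\vartheta\le Ca$.

The normalizing factors of the two densities are
$$a(2\pi)^{-d/2}\prod_jl_j\qquad\text{and}\qquad\frac{a\,\Gamma(\nu+d/2)}{\pi^{d/2}\,\Gamma(\nu)}\prod_jl_j .$$
For small $r$ and $\|\theta'-\theta\|_\infty<r$, their logarithms change by at most $Cr$, and $|q'-q|\le3rq$. Hence $\Phi_{\vartheta'}=\Phi_\vartheta e^{\chi}$, with $\chi$ holomorphic in $\theta'$ and $|\chi|\le Cr(1+W)$. For small $r$ this is at most $1+\beta W/2$, so $k_{\vartheta'}$ is holomorphic by dominated convergence.

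Let $W_0=C_1\ln(e+Ta_+/v_-)$. For $C_1$ large enough,
$$\int_{W>W_0}|\Phi_{\vartheta'}-\Phi_\vartheta|\le e^{1-\beta W_0/2}\,Ca\le\frac{v_-}{4T}.$$
For $c$ small enough, we also have $|\Phi_{\vartheta'}-\Phi_\vartheta|\le\Phi_\vartheta/4$ on $\{W\le W_0\}$, and $|v'-v|\le v/4$.

Let $\hat u(\omega)=\sum_su_se^{-i\omega^\top x_s}$, so that $|\hat u|\le\sqrt T\|u\|$. The quantity to be bounded is at most
$$\frac v4\|u\|\|u'\|+\int|\hat u||\hat u'|\,|\Phi_{\vartheta'}-\Phi_\vartheta|\le\frac v2\|u\|\|u'\|+\frac14\|u\|_{K_t}\|u'\|_{K_t}.$$
The Cauchy–Schwarz inequality concludes again. ∎

**Proof of Corollary 2.1.** We bound $R_T$ by the approximation argument of van der Vaart and van Zanten (2009). Let $\Omega=\lceil T^{1/(2\alpha+d)}\rceil$, $a=1$ and $l_j=1/\Omega$. Extend $f$ to a compactly supported $\alpha$-Hölder function on $\mathbb R^d$. Let $\psi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Set $g=f*\Omega^d\psi(\Omega\,\cdot)$.

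All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|f-g\|_\infty\le C\Omega^{-\alpha}$. On the support of $\hat g$ we have $\Phi_\vartheta\ge c\,\Omega^{-d}$. Hence $\|g\|_\vartheta^2\le C\int|\hat g|^2/\Phi_\vartheta\le C\Omega^d$.

Split $[0,1]^d$ into $\Omega^d$ equal cubes. By Fischer's inequality, $\ln\det(I+\sigma^{-2}K_T)$ is at most the sum of the corresponding terms over the cubes. After rescaling, each term concerns at most $T$ points of the unit cube with unit length scale. It is therefore $O(\ln^{d+1}T)$ (Srinivas et al., 2010, Theorem 5). Thus, for every design,
$$R_T\le C\big(T\Omega^{-2\alpha}+\Omega^d\ln^{d+1}T\big)\le CT^{\frac d{2\alpha+d}}\ln^{d+1}T .$$
Theorem 2.1 and Remark 2.3 finish the proof. ∎

## Appendix C. Cross-validation

We prove Theorem 3.1. We first show that near-interpolation of the sample means scores better than predicting zero. We then show that any hyperparameter with such a score must fit noise at many points.

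**The design.** By the law of the iterated logarithm, there is a multiple $N_0$ of $V$ with the following property. With probability at least $\frac12$, a standard Gaussian random walk satisfies $s_n^2/n\ge100$ at some multiple $n\le N_0$ of $V$.

Take $M=\lfloor T/(N_0+1)\rfloor$ of the points in the hypothesis, and call them sites. Attach $N_0+1$ independent noise variables to site $j$, and let $Q_j$ be the sum of their squares. Set $\Gamma=2\,\mathbb EQ_1^2$ and $\epsilon=1/(81\Gamma)$.

In the first phase, we visit the sites in turn and sample each in batches of $V$. We leave site $j$ when its count $n_j$ and sum $s_j$ satisfy $s_j^2/n_j\ge100$, or when $n_j=N_0$. Let $\zeta_j$ be the value of $s_j^2/n_j$ at that moment. Then $\mathbb E\zeta_j\ge50$ and $\zeta_j\le Q_j$.

The second phase has $\lfloor\epsilon M\rfloor$ rounds. In each, we draw a site uniformly among those not yet revisited, and sample it once. Any remaining rounds are arbitrary.

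**Every criterion is at least $\mathrm{RSS}_t$.** This is clear for the last two criteria. On a fold $B$, the training residual is $v(P_tY_t)_B$ and the held-out residual is $((P_t)_{BB})^{-1}(P_tY_t)_B$. Since $v(P_t)_{BB}\preceq I$, the second has the larger norm.

**The score of the site means.** Consider one site with $n$ observations, of sum $s$ and mean $\bar y$. Let fold $B$ contain $n_B$ of them, with mean $\bar y_B$. Throughout the second phase, $n_B\le2n/3$. Predicting each fold by the mean of the other folds at this site gives the score
$$\sum_iy_i^2-\frac{s^2}n+\pi,\qquad\pi=\sum_Bn_B(\bar y_B-\bar y)^2\Big[\Big(1-\frac{n_B}n\Big)^{-2}-1\Big]. \tag{7}$$
The bracket is at most $12n_B/n\le8$. In particular, $\pi\le8Q_j$ at site $j$.

Let $\pi_j$ be the value of $\pi$ at site $j$ after the first phase. We claim that $\mathbb E\pi_j\le42$.

- For leave-one-out, $\pi_j\le12\sup_nn^{-1}\sum_{i\le n}y_i^2$. By Doob's $L^2$ inequality for reverse martingales, the supremum has mean at most $2\sqrt3$.
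- For $V$ folds, $n_j$ depends only on the batch means, which are independent of the deviations within batches. So $\sum_Bn_B(\bar y_B-\bar y)^2$ has law $\chi^2_{V-1}$, and $\mathbb E\pi_j\le12$.

By the law of large numbers, the following event $\mathcal E$ has probability at least $\frac12$ for large $T$:
$$\sum_j\zeta_j\ge49M,\qquad\sum_j\pi_j\le43M,\qquad\sum_jQ_j^2\le\Gamma M,\qquad\|Y_t\|^2\le2t\ \text{ for }2M\le t\le T.$$
The second condition is needed only for the first two criteria.

Work on $\mathcal E$, and let $t+1$ be a round of the second phase. By the Cauchy–Schwarz inequality, the revisited sites satisfy $\sum Q_j\le\sqrt{\epsilon\Gamma}\,M=M/9$. Summing (7) over all sites therefore gives at most
$$\|Y_t\|^2-49M+43M+9\cdot\tfrac M9=\|Y_t\|^2-5M .$$
Similarly, the residual sum of squares of the site means is at most $\|Y_t\|^2-48M$.

**The score of $\theta^\circ$.** Let $K^\circ$ be the Gram matrix of the sites. Consider any training set that meets every site, with diagonal matrix of counts $\mathbf n$ and vector of site means $\bar{\mathbf y}$. The posterior mean at the sites is
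$$\big(\mathbf n+v^\circ(K^\circ)^{-1}\big)^{-1}\mathbf n\,\bar{\mathbf y},$$
which is within $T^{-2}\|Y_t\|$ of $\bar{\mathbf y}$. The two bounds above thus hold at $\theta^\circ$ up to an additive $O(T^{-1/2})$.

Moreover, $\operatorname{tr}H_t\le M\le t/2$. So generalized cross-validation exceeds $\mathrm{RSS}_t$ by at most $12(M/t)\|Y_t\|^2\le24M$, and Mallows' criterion exceeds it by at most $2M$. For large $T$, all four criteria are at most $\|Y_t\|^2-4M$ at $\theta^\circ$.

**Consequence for the minimizer.** It follows that $\mathrm{RSS}_t(\hat\theta_{t+1})\le\|Y_t\|^2-4M$. Let $\hat f_j$ be the fitted value at site $j$, and let $n_j,s_j$ be the current count and sum. Then
$$\sum_j\big(2\hat f_js_j-n_j\hat f_j^2\big)\ge4M .$$

Put $\tau=(N_0+1)^{-1/2}\Gamma^{-1/4}\le1$ and $I=\{j:|\hat f_j|\ge\tau\}$. The sites outside $I$ contribute at most $2\tau\sum_j\sqrt{(N_0+1)Q_j}\le2M$. Each site in $I$ contributes at most $s_j^2/n_j\le Q_j$. Hence $2M\le\sqrt{|I|\,\Gamma M}$, that is, $|I|\ge4M/\Gamma$. In particular, at least $3M/\Gamma$ sites of $I$ have not been revisited.

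This last property is determined before $x_{t+1}$ is drawn. It holds on $\mathcal E$, so it has probability at least $\frac12$. Each round of the second phase thus has expected error at least $3\tau^2/(2\Gamma)$. Summing over the $\lfloor\epsilon M\rfloor$ rounds proves the theorem. ∎

## Appendix D. Application to contextual bandits

**Proof of Theorem 4.1.** We recall the one-round argument of Foster and Rakhlin (2020). Drop the index $t$ and let $a^\star$ be the best arm. Put $e_a=\bar m(a)-f(c,a)$ and $g_a=\bar m(\hat a)-\bar m(a)$. The expected regret of the round, minus $\frac\gamma4\sum_a\pi(a)e_a^2$, equals
$$\sum_a\pi(a)g_a+\sum_{a\ne a^\star}\pi(a)\Big(e_a-\frac\gamma4e_a^2\Big)+\Big[-(1-\pi(a^\star))e_{a^\star}-\frac\gamma4\pi(a^\star)e_{a^\star}^2-g_{a^\star}\Big].$$
The first term is at most $(A-1)/\gamma$ and the second at most $1/\gamma$. The third is at most $1/(\gamma\pi(a^\star))-g_{a^\star}\le A/\gamma$. Therefore
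$$\mathbb E\,\mathfrak R_T\le\frac{2AT}\gamma+\frac\gamma4\,\mathbb E\sum_{t\le T}\big(\bar m_t(a_t)-f(c_t,a_t)\big)^2 .$$

Take $x_t=(c_t,a_t)$ and include it in $\mathcal H_{t-1}$. The covariance matrix is block diagonal across arms, so the family remains $r$-regular. Theorem 2.1 with $\delta=1/T$, together with $\ell_t\le1$ and Remark 2.3, gives the first claim. For the second, apply the bound on $R_T$ from Appendix B to each arm. ∎
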